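# Minimum Cuts with an Edge Budget in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a global minimum cut subject to one edge-budget constraint can be found exactly, with high probability, in time $m\log^{O(1)}(nW)$. Here the graph is undirected and connected, with $n$ nodes, $m$ edges and integer costs between $0$ and $W$. The best previous bound we know is $O(n^3\log^4 n\log\log n)$, due to Aissi, Mahjoub and Ravi. For $k-1$ edge budgets, where $k\ge 3$ is a constant, we obtain time $n^{k-1/2}\log^{O(1)}(nW)$ in place of their $O(n^{2k}\log^2 n)$. The earlier bounds do not depend on $W$, and ours are smaller by polynomial factors whenever $\log W=n^{o(1)}$.

Both results come from a near-linear time reduction to instances in which a cut is formed by choosing a prefix of each of $k$ chains of supernodes. With one budget, such an instance asks for an entry that is small in two Monge matrices at once. We solve this search problem in near-linear time.

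**Keywords and phrases** minimum cut, budget constraints, multiobjective optimization, tree packing, Monge matrices

## 1 Introduction

A global minimum cut of an undirected graph can be computed in near-linear time [13]. In applications such as connectivity interdiction [16], the edges carry a second cost that must stay within a budget. The known algorithms for this version are slower by polynomial factors.

Let $G$ be a connected simple undirected graph with $n\ge2$ nodes and $m$ edges. (In a disconnected graph, any component is a cut of cost zero.) Fix a constant $k\ge2$. Each edge $e$ has costs $c^1(e),\dots,c^k(e)\in\{0,\dots,W\}$, where $W\ge1$. A *cut* is a nonempty proper subset $X$ of the nodes. We write $\delta(X)$ for the set of edges leaving $X$ and put $f^i(X)=c^i(\delta(X))$. Given nonnegative integers $b_1,\dots,b_{k-1}$, the *edge-budget constrained minimum cut problem* is

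$$\min\{f^k(X): X\text{ is a cut and } f^i(X)\le b_i\text{ for }i=1,\dots,k-1\}.$$

Arithmetic on numbers of $O(\log(nW))$ bits takes unit time. The notation $\tilde O$ hides a factor $\log^{O(1)}(nW)$ whose exponent depends only on $k$.

### 1.1 Previous Work

**Edge-budget constraints.** Armon and Zwick [3] reduce the problem to listing the $k$-approximate minimum cuts for a weighted sum of the costs. This takes randomized time $O(n^{2k}\log^3 n)$. Aissi, Mahjoub and Ravi [2] use random contractions that switch between the cost functions. Their main theorem gives time $O(n^3\log^4 n\log\log n)$ for one budget, and they obtain $O(n^{2k}\log^2 n)$ in general. These are the best earlier bounds we know.

Later work on multiobjective cuts treats hypergraphs of constant rank [4], general hypergraphs [5] and matroids [6]. Chandrasekaran, Chekuri and Zhu [5] note that all known algorithms for two criteria in graphs can also list every optimal cut. Such a list may have quadratic length even on a cycle.

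**Trees, orders and Monge matrices.** For a single cost, Karger [13] finds a few spanning trees such that a minimum cut contains at most two edges of one of them. Mukhopadhyay and Nanongkai [14] locate these two edges using the fact that their fundamental cuts share much of their weight. What remains is a minimum search in Monge matrices [1, 9].

More recently, near-minimum cuts have been covered by intervals in a constant number of cyclic orders [10, 15]. Sun [15] does this for every fixed factor below $5/4$. With one budget, the weighted sum of Armon and Zwick guarantees only the factor $2$, and the desired cut need not minimize any weighted sum.

### 1.2 Our contributions

**One budget.** Our main result is the following.

▶ **Theorem 1.** *For integer costs in $\{0,\dots,W\}$, the minimum cut problem with a single edge-budget constraint has a randomized algorithm with running time $m\log^{O(1)}(nW)$. With probability at least $1-1/n$, it returns an optimal cut or correctly reports that no cut meets the budget.*

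Two differences from [2] should be noted. Our bound depends on $\log W$, so it is not strongly polynomial. Also, we return one optimal cut and do not list all of them. The exponent of the logarithm is large, and we have not tried to optimize it.

The algorithm starts from the weighted sum of [3] and the tree packing of [13]. These give a cyclic order in which the desired cut consists of a constant number of intervals. Three new steps follow.

1. We discover the intervals one at a time and rearrange the nodes into a constant number of chains, each of which meets the cut in a prefix. The inequality behind this step adapts the shared-weight observation of [14].
2. We show that, as long as there are more chains than criteria, one chain can be contracted into the rest of the graph. As in [2, Section 2.2], we assign each infeasible supernode to a criterion that it violates.
3. We search the last two chains by divide and conquer on a pair of Monge matrices.

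**Several budgets.** The first two steps work for every constant $k$. A different final search gives the second result.

▶ **Theorem 2.** *Fix $k\ge3$. For integer costs in $\{0,\dots,W\}$, the minimum cut problem with $k-1$ edge-budget constraints can be solved in time $n^{k-1/2}\log^{O(1)}(nW)$ with probability at least $1-1/n$. The exponent of the logarithm depends on $k$.*

## 2 Reduction to $k$ Chains

We work with a threshold version of the problem. Given a further integer $b_k\ge0$, call a cut $X$ *admissible* if $f^i(X)\le b_i$ for all $i=1,\dots,k$. We may assume that every $b_i\le mW$.

A *threshold algorithm* returns only admissible cuts, and returns one with probability at least $1/2$ if one exists. Binary search on $b_k\in\{0,\dots,mW\}$ solves the optimization problem with $t=O(\log(nW))$ threshold tests. Repeating each test $\lceil\log_2(nt)\rceil$ times makes the total error probability at most $1/n$. It therefore suffices to give threshold algorithms with the running times of Theorems 1 and 2.

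To *split* a node, replace it by a path whose edges cost $b_i+1$ in each criterion $i$, and attach each old edge to some node of the path. No admissible cut separates such a path, so admissible cuts before and after splitting correspond bijectively. From now on, $H=(V,E)$ is a graph obtained from $G$ by splitting. It has maximum degree $\Delta$ and $N=O(m)$ nodes, where $N$ is a power of two. For $P,Q\subseteq V$, let $c^i(P,Q)$ be the total cost of the edges $uv$ with $u\in P$ and $v\in Q$, each counted once.

A *chain* $C$ is a possibly empty sequence of disjoint nonempty node sets, called *supernodes*. For a *position* $x$ between $0$ and the length of $C$, the *prefix* $C[x]$ is the union of the first $x$ supernodes. We also write $C$ for the union of all its supernodes.

A *layout* $(S,T;C_1,\dots,C_q)$ consists of a nonempty *source* $S$, a nonempty *sink* $T$ and $q$ chains, which together partition $V$. Its *size* is $|V\setminus T|$, and only the nodes outside $T$ are stored. A set *fits* the layout if it has the form

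$$S\cup C_1[x_1]\cup\dots\cup C_q[x_q].$$

Every such set is a cut. When convenient, we regard $S$ and $T$ as chains with one supernode each, but we do not count them in $q$.

▶ **Proposition 3.** *In time $\tilde O(N\Delta)$, a randomized algorithm outputs either an admissible cut or a list of layouts with $k$ chains each and total size $\tilde O(N)$. If an admissible cut exists, then with probability at least $1/2$ either one is output or one fits a layout in the list.*

The proof has three parts. Section 2.1 finds a suitable cyclic order, Section 2.2 turns it into layouts with at most $4k$ chains, and Section 2.3 reduces their number of chains to $k$. Only the first part is randomized.

### 2.1 Cyclic orders

In a cyclic order $v_0,\dots,v_{N-1},v_N=v_0$ of $V$, a *change* of a set $Y$ is an index $p\in\{0,\dots,N-1\}$ such that exactly one of $v_p,v_{p+1}$ lies in $Y$.

The next lemma is Karger's construction [13], applied to the weighted sum of [3]. It uses three published results.

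- A minimum cut for nonnegative weights can be found with high probability in time $O(|E|\log^3N)$ [13].
- Fix $\varepsilon>0$ and a sufficiently large constant $\gamma$. In an $N$-node multigraph of edge connectivity $\lambda>0$, keep each edge independently with probability $p=\min\{1,\gamma\log N/\lambda\}$. With high probability, every cut retains between $(1-\varepsilon)p$ and $(1+\varepsilon)p$ times its number of edges [12].
- In a multigraph with $M$ edges and edge connectivity $\kappa$, one can find $\kappa$ spanning trees that use each edge at most twice, in time $\tilde O(\kappa M)$ [8].

▶ **Lemma 4.** *In time $\tilde O(N\Delta)$ we can output either an admissible cut or $O(\log N)$ cyclic orders. With probability at least $1/2$, either a cut is output or every admissible cut has at most $4k$ changes in one of the orders.*

**Proof.** Put $\beta=\prod_i(b_i+1)$ and define integer weights $w=\sum_i\beta c^i/(b_i+1)$. Every cut of weight less than $\beta$ is admissible, and every admissible cut has weight less than $k\beta$. Compute a minimum cut for $w$ and return it if it is admissible. Otherwise its weight $\lambda$ is at least $\beta$, so admissible cuts have weight less than $k\lambda$.

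View each edge $e$ as $w(e)$ parallel edges, and sample with $\varepsilon=1/(4k+2)$. We draw the number of surviving copies of each edge directly and truncate it at $\lceil p\lambda\rceil=O(\log N)$. Truncation enlarges no cut and leaves at least $(1-\varepsilon)p\lambda$ edges in every cut. The sample therefore has $O(|E|\log N)$ edges and connectivity $\kappa=O(\log N)$, with $\kappa\ge(1-\varepsilon)p\lambda$.

Pack $\kappa$ trees in the sample. On average over these trees, an admissible cut contains at most $2k(1+\varepsilon)/(1-\varepsilon)<2k+1$ tree edges. Hence it contains at most $2k$ edges of some tree. A depth-first walk around that tree crosses the cut at most $4k$ times. The order of first visits is a subsequence of the walk, so the cut has at most $4k$ changes in it. The constants can be chosen so that the two randomized steps together fail with probability at most $1/2$. ◀

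### 2.2 From an order to a constant number of chains

Fix a cyclic order and put $r=2k$. For $1\le\ell\le\log_2N$ and $0\le j<N/2^\ell$, the *block* of *level* $\ell$ and *index* $j$ is

$$\{v_p: j2^\ell<p<(j+1)2^\ell\}.$$

Its *ends* are $v_{j2^\ell}$ and $v_{(j+1)2^\ell}$, which do not belong to it. Its *centre* is its middle node. Any two blocks are nested or disjoint, and no block contains $v_0$. Moreover:

$$\text{if a block }B\text{ contains the centre or an end of a block }B',\text{ then }B'\subseteq B.\tag{1}$$

A block is a *bump* of a set $Y$ if its two ends lie on one side of $Y$ and its centre lies on the other. If the ends of a block $B$ lie on the same side of $Y$, then

$$\#\{\text{changes of }Y\text{ between the ends of }B\}=2\cdot\#\{\text{bumps of }Y\text{ contained in }B\}.\tag{2}$$

To see this, start with the two ends and insert the centres of the blocks contained in $B$, in decreasing order of level. An insertion adds two changes if its block is a bump, and adds none otherwise. Applied to the largest block, (2) says that every set has twice as many changes as bumps.

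For the analysis, suppose that some admissible cut has at most $2r$ changes. **Let $X$ be an admissible cut with the fewest changes**, complemented if necessary so that $v_0\notin X$. Let $\mathcal B$ be its set of bumps. Then $1\le|\mathcal B|\le r$.

We recover $X$ one bump at a time. Call $\Sigma\subseteq\mathcal B$ *closed* if every member of $\mathcal B$ that contains a member of $\Sigma$ is itself in $\Sigma$. The maximal members of $\mathcal B\setminus\Sigma$ are the *hidden* blocks. They are pairwise disjoint. Let $X_\Sigma$ be the set obtained from $X$ by moving all nodes of each hidden block to the side on which its ends lie.

▶ **Lemma 5.** *Let $\Sigma$ be closed.*

*(a) The bumps of $X_\Sigma$ are exactly the members of $\Sigma$. In particular, $X_\emptyset=\emptyset$.*

*(b) The set $X\triangle X_\Sigma$ has $2|\mathcal B\setminus\Sigma|$ changes.*

*(c) If $B$ is hidden, then $\Sigma'=\Sigma\cup\{B\}$ is closed, and $X_\Sigma\triangle X_{\Sigma'}$ is a set of consecutive nodes of $B$ that includes its centre.*

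**Proof.** By (1) and maximality, no end of a hidden block lies in a hidden block. Thus each hidden block, together with its ends, lies on one side of $X_\Sigma$.

(a) It follows that no block contained in a hidden block is a bump of $X_\Sigma$. For every other block, (1) shows that its centre and ends have not moved. It is therefore a bump of $X_\Sigma$ exactly when it is a bump of $X$. Since $\Sigma$ is closed, the members of $\mathcal B$ contained in no hidden block are precisely those of $\Sigma$. Finally, $X_\emptyset$ has no changes and omits $v_0$, so it is empty.

(b) The set $X\triangle X_\Sigma$ lies in the union of the hidden blocks. Between the ends of each hidden block it has the same changes as $X$. Apply (2) to these blocks.

(c) The family $\Sigma'$ is closed because $B$ is maximal outside $\Sigma$. The two sets agree outside $B$. By (a), the only bump of $X_{\Sigma'}$ contained in $B$ is $B$ itself. By (2), $X_{\Sigma'}$ has exactly two changes between the ends of $B$, and the centre lies between these changes. ◀

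The minimality of $X$ forces a partly recovered cut to send much of its cost into a hidden block.

▶ **Lemma 6.** *Let $\Sigma$ be closed with $\emptyset\ne\Sigma\ne\mathcal B$, and put $Y=X_\Sigma$. There are a criterion $i$ and a hidden block $B$ such that*

$$c^i(\delta(Y)\cap\delta(B))>\frac{f^i(Y)}{2r}.$$

**Proof.** By Lemma 5(b), $R=X\triangle Y$ is a cut with fewer changes than $X$. It is not admissible, so $f^i(R)>b_i\ge f^i(X)$ for some $i$. Since $\delta(X)=\delta(R)\triangle\delta(Y)$, we have

$$f^i(X)=f^i(R)+f^i(Y)-2c^i(\delta(R)\cap\delta(Y)).$$

Hence $c^i(\delta(R)\cap\delta(Y))>f^i(Y)/2$. Every edge of $\delta(R)\cap\delta(Y)$ has an endpoint in a hidden block. It must leave that block, because the block lies on one side of $Y$. There are at most $r$ hidden blocks, and the claim follows. ◀

We try every block $B_0$ as a *start block*. Let $\ell_0$ be its level and $s$ its centre. The *initial layout* has source $\{s\}$ and sink $V\setminus B_0$. Its two chains list the nodes of $B_0$ to the left and to the right of $s$, in order of increasing distance from $s$. In this subsection, all supernodes of the chains $C_a$ are single nodes.

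Algorithm 1 adds two chains so as to accommodate one more bump. We cannot afford a separate layout for each block that might be this bump. The algorithm instead arranges many blocks in a single sequence. If the next bump is among them, the earlier ones will lie inside the cut and the later ones outside it.

We need two more definitions. *Reversing* a layout exchanges its source and sink and reverses every chain. A set fits a layout exactly when its complement fits the reversed layout.

Next, put $K=10r^2$, and let $\mathcal H$ be the family of all residue classes modulo the first $K\log_2N+1$ primes. Then $|\mathcal H|=\log^{O(1)}N$. Given an index $j\in[0,N)$ and at most $K$ other indices $j'\in[0,N)$, some class in $\mathcal H$ contains $j$ and none of the others. Indeed, the product of the numbers $|j-j'|$ is at most $N^K$, so it has at most $K\log_2N$ prime divisors. This is the usual hashing by primes [7].

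In Algorithms 1 and 2, "choose" means that we branch over all possibilities.

---

**Algorithm 1** Extending a layout.

**Input:** a layout with $q$ chains, grown from a start block $B_0$ of level $\ell_0$.

**Output:** on each branch, a layout with $q+2$ chains.

1. Choose whether to reverse the layout. Denote the result by $(S,T;C_1,\dots,C_q)$.
2. Choose a criterion $i$, a level $\ell\le\ell_0$, a power of two $\rho\in[1,c^i(E)]$ and a class $\Gamma\in\mathcal H$. Choose $C\in\{S,C_1,\dots,C_q\}$ and $C'\in\{C_1,\dots,C_q,T\}$.
3. Call a block $B\ne B_0$ of level $\ell$ a *candidate* if its index is in $\Gamma$, its centre is in $C'$, and $c^i(C,B)\ge\rho$. For each candidate, let $\tau(B)$ be the least $x$ with $c^i(C[x],B)\ge\rho$. Let $\sigma(B)$ be the least $x$ such that $C'[x]$ contains the centre of $B$.
4. Sort the candidates by increasing $\tau$, breaking ties arbitrarily. *Select* each candidate whose value of $\sigma$ is strictly larger than that of every earlier candidate.
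5. Remove the nodes of the selected blocks from $S,T,C_1,\dots,C_q$, and create two empty chains. For each selected block in order, append its centre and then its left half to the first new chain, and append its right half to the second. List each half outward from the centre.
6. If the layout was reversed in Step 1, reverse the new layout.

---

No candidate contains $s$ or $v_0$, so the source and sink remain nonempty on every branch.

▶ **Lemma 7.** *Let $B_0$ be a member of $\mathcal B$ of largest level. Let $\Sigma\ne\mathcal B$ be closed and contain $B_0$. If $X_\Sigma$ fits the input layout and $q\le2r-2$, then there is a hidden block $B$ such that $X_{\Sigma\cup\{B\}}$ fits an output of Algorithm 1.*

**Proof.** Take $i$ and $B$ from Lemma 6, and let $\ell\le\ell_0$ be the level of $B$. If $B$ is disjoint from $X_\Sigma$, put $Y=X_\Sigma$. Otherwise reverse the layout and put $Y=V\setminus X_\Sigma$. In both cases $Y$ fits the current layout, $B\cap Y=\emptyset$, and $c^i(Y,B)>f^i(Y)/(2r)$.

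The set $Y$ is a union of $q+1$ prefixes, counting $S$. One of them, say $C[y]$, satisfies

$$c^i(C[y],B)>\frac{f^i(Y)}{2r(q+1)}.$$

The left side is a positive integer. Let $\rho$ be the largest power of two not exceeding it, so that $f^i(Y)<4r(q+1)\rho$. Let $C'$ be the chain containing the centre of $B$, possibly $T$.

Call a block $B'\ne B$ of level $\ell$ *harmful* if either

- it meets both sides of $Y$, or
- it is disjoint from $Y$ and $c^i(C[y],B')\ge\rho$.

There are at most $2r$ blocks of the first kind, since $Y$ has at most $2r$ changes. Blocks of the second kind account for disjoint subsets of $\delta(Y)$, each of cost at least $\rho$, so there are fewer than $4r(q+1)$ of them. The total is at most $K$. Choose a class $\Gamma$ that contains the index of $B$ and the index of no harmful block.

Now $B$ is a candidate and $\tau(B)\le y$. Every earlier candidate $B'$ has $\tau(B')\le y$, and hence $c^i(C[y],B')\ge\rho$. Since $B'$ is not harmful, it lies inside $Y$. Its centre therefore lies in the prefix $Y\cap C'$ of $C'$, while the centre of $B$ does not. Thus $\sigma(B')<\sigma(B)$, and $B$ is selected.

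A block selected after $B$ has a larger value of $\sigma$, so its centre is outside $Y$. Since it is not harmful, the whole block is outside $Y$.

By Lemma 5(c), in the current orientation the set to be fitted is $Y\cup I$, where $I$ is an interval of $B$ containing its centre. This set agrees with $Y$ on what remains of the old chains, the source and the sink. On each new chain it consists of the parts of all selected blocks before $B$, followed by an initial piece of the part of $B$. This is a prefix, so $Y\cup I$ fits. Step 6 restores the original orientation. ◀

▶ **Lemma 8.** *Given a cyclic order, we can compute in time $\tilde O(N\Delta)$ a list of layouts, each with at most $2r$ chains, of total size $\tilde O(N)$. If some admissible cut has at most $2r$ changes, then an admissible cut fits one of these layouts.*

**Proof.** For every start block, list all layouts obtained from the initial layout by at most $r-1$ applications of Algorithm 1. Each application has $\tilde O(1)$ branches, so each start block produces $\tilde O(1)$ layouts.

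Suppose that $B_0$ is a member of $\mathcal B$ of largest level. By Lemma 5(a) and (c), $X_{\{B_0\}}$ is an interval of $B_0$ containing its centre, so it fits the initial layout. Applying Lemma 7 a total of $|\mathcal B|-1$ times shows that $X_{\mathcal B}=X$ fits a listed layout.

It remains to bound the size and the time on every branch. Here "the sink" means the sink before any reversal. Let $U$ be the union of the blocks of level $\ell_0$ that contain a node outside the sink. Every node outside the sink lies in $U$, and initially $U=B_0$.

If $C'$ is not the sink, every candidate has its centre in $U$ and level at most $\ell_0$, so it lies in $U$. If $C'$ is the sink, all candidates have $\sigma=1$, so at most one is selected. Hence an extension adds at most one block of level $\ell_0$ to $U$, and $|U|\le r2^{\ell_0}$ throughout.

The chains $C$ and $C'$ are never both the sink. Therefore either $C\subseteq U$ or every candidate lies in $U$. In both cases, all edges relevant to Step 3 are incident to $U$. Scanning and sorting these edges carries out a branch in time $\tilde O(\Delta2^{\ell_0})$, without listing the sink. Summing over the $N/2^{\ell_0}$ start blocks of each level gives both bounds. ◀

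### 2.3 Contracting a chain

For a chain $C_a$ of a layout, define the *internal cost* of a position $x$ by

$$g_a^i(x)=c^i(C_a[x],\,C_a\setminus C_a[x]).$$

With more than $k$ chains, an admissible cut must use some chain at a position whose internal cost is at most half of every threshold. Consider the part of that chain between two such positions. Either it is an admissible cut itself, or it has edges to the rest of the layout. Algorithm 2 uses these edges to decide where the part can be merged.

If a node set $D$ is disjoint from a chain $C'$, an *$i$-median* of $D$ on $C'$ is a supernode $Z$ with the following property. At least half of $c^i(D,C')$ goes to the supernodes up to and including $Z$, and at least half goes to the supernodes from $Z$ onward. Such a supernode exists whenever $c^i(D,C')>0$.

---

**Algorithm 2** Contracting one chain.

**Input:** a layout $(S,T;C_1,\dots,C_q)$ with $q>k$.

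**Output:** on each completed branch, an admissible cut or a layout with $q-1$ chains.

1. Put $L=4k(q+1)$. Choose a chain $C_a$ and an offset $\theta\in\{0,\dots,L-1\}$. For each $i$, choose $\rho_i\in\{0,1,2,4,8,\dots\}$ with $\rho_i\le b_i$.
2. Let $p_0<p_1<\cdots$ be the positions $x$ such that $2g_a^i(x)+\rho_i\le b_i$ for all $i$. Call the sets $C_a[p_j]\setminus C_a[p_{j-1}]$ *segments*. If a segment is admissible, return it.
3. Mark the positions $p_j$ with $j\equiv\theta\pmod L$. Abandon the branch if there are none. Call the part of $C_a$ between two consecutive marks a *group*.
4. For each group $D$, find a criterion $i$ and a chain $C'\ne C_a$, possibly $S$ or $T$, with $c^i(D,C')>4\rho_i$. Let $Z_D$ be an $i$-median of $D$ on $C'$.
5. Merge each group $D$ into $Z_D$. Merge the part of $C_a$ before the first mark into $S$, and the part after the last mark into $T$. Delete $C_a$.

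---

▶ **Lemma 9.** *On a layout of size $u$, Algorithm 2 has $\tilde O(1)$ branches. Each takes time $\tilde O(u\Delta)$ and does not increase the size. If an admissible cut $X$ fits the input, then some branch returns either an admissible cut or a layout that $X$ fits.*

**Proof.** We first check that Step 4 is always possible. Let $P=C_a[p_j]\setminus C_a[p_{j-1}]$ be a segment. It is nonempty and avoids $T$, so it is a cut. If Step 4 is reached, then $P$ is not admissible, and for some $i$,

$$b_i<f^i(P)\le g_a^i(p_{j-1})+g_a^i(p_j)+c^i(P,V\setminus C_a)\le b_i-\rho_i+c^i(P,V\setminus C_a).$$

Thus $c^i(P,V\setminus C_a)>\rho_i$. A group $D$ consists of $L$ segments, and at least $4(q+1)$ of them satisfy this inequality for the same $i$. Hence $c^i(D,V\setminus C_a)>4(q+1)\rho_i$. There are $q+1$ other chains, counting $S$ and $T$, so one of them receives more than $4\rho_i$.

The internal costs, the segment costs and the medians are found by scanning and sorting the edges incident to $C_a$. The sink never shrinks, and there are $O(\log^k(nW))$ branches. This proves the bounds on time and size.

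Now let $X=S\cup\bigcup_aC_a[x_a]$ be admissible. For each criterion $i$, pick an index $a_i$ that maximizes $g^i_{a}(x_{a})$ over $a$. Since $q>k$, we can choose $a\notin\{a_1,\dots,a_k\}$. Let $\eta_i$ be the $c^i$-cost of the edges of $\delta(X)$ with exactly one endpoint in $C_a$. These edges, the edges of $\delta(X)$ inside $C_a$, and the edges of $\delta(X)$ inside $C_{a_i}$ form three disjoint sets. Therefore

$$2g_a^i(x_a)+\eta_i\le g_a^i(x_a)+g^i_{a_i}(x_{a_i})+\eta_i\le f^i(X)\le b_i\qquad\text{for every }i.\tag{3}$$

Choose $\rho_i$ with $\rho_i\le\eta_i\le2\rho_i$, taking $\rho_i=0$ if $\eta_i=0$. By (3), $x_a$ is one of the positions $p_j$. Choose $\theta$ so that it is marked, and suppose that the branch does not return in Step 2. The part of $C_a$ before the first mark lies inside $X$, and the part after the last mark lies outside $X$. Every group lies on one side of $X$.

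Suppose that a group $D$ and its median $Z_D$ lie on different sides. If $D\subseteq X$, then all supernodes of $C'$ from $Z_D$ onward lie outside $X$. If $D\cap X=\emptyset$, then all supernodes of $C'$ up to $Z_D$ lie inside $X$. In either case,

$$\eta_i\ge\tfrac12c^i(D,C')>2\rho_i\ge\eta_i,$$

a contradiction. Every merge thus joins sets on the same side of $X$, and $X$ fits the output. ◀

**Proof of Proposition 3.** Apply Lemma 4, and then apply Lemma 8 to each order. Apply Algorithm 2 repeatedly to every resulting layout until at most $k$ chains remain. Add empty chains where fewer than $k$ remain. If any step finds an admissible cut, stop and output it.

A layout from Lemma 8 goes through at most $3k$ rounds of Algorithm 2, each with $\tilde O(1)$ branches. The total size is therefore $\tilde O(N)$, and the total time is $\tilde O(N\Delta)$. Suppose that an admissible cut exists and that Lemma 4 succeeds. By Lemmas 8 and 9, either we output an admissible cut or one fits a final layout. ◀

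## 3 Edge-budget Constrained Minimum Cuts

It remains to search a layout with $k$ chains. Let $u$ be its size, so that each chain has at most $u$ positions. In criterion $i$, the cut with positions $x_1,\dots,x_k$ costs

$$f^i(S)+\sum_a\Big(f^i(C_a[x_a])-2c^i(S,C_a[x_a])\Big)-2\sum_{a<a'}c^i(C_a[x_a],C_{a'}[x_{a'}]).\tag{4}$$

The terms that involve at most one chain can be tabulated by a scan. Each term of the last sum is a two-dimensional range sum over at most $u\Delta$ weighted points, one for each edge between the two chains. Using standard range trees, we can evaluate (4) in time $\tilde O(1)$ after $\tilde O(u\Delta)$ preprocessing.

Fix all positions except $x=x_1$ and $y=x_2$, and let $M^i(x,y)$ be the value of (4). For $y<y'$, the only part of $M^i(x,y')-M^i(x,y)$ that depends on $x$ is $-2c^i(C_1[x],C_2[y']\setminus C_2[y])$. Hence each $M^i$ is a *Monge matrix*:

$$\text{for }y<y',\text{ the difference }M^i(x,y')-M^i(x,y)\text{ is nonincreasing in }x.\tag{5}$$

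Call an entry $(x,y)$ *admissible* if $M^i(x,y)\le b_i$ for all $i$. We may assume that each row of each matrix has distinct values. To arrange this, replace $M^i(x,y)$ by $uM^i(x,y)+y$ and $b_i$ by $ub_i+u-1$. Since $0\le y<u$, this preserves both (5) and the set of admissible entries.

### 3.1 Single edge-budget constraint

Here $k=2$. In a row $x$, column $y'$ *dominates* column $y$ if $M^i(x,y')<M^i(x,y)$ for both $i$. By (5), domination by a column $y'<y$ persists in all earlier rows, and domination by a column $y'>y$ persists in all later rows.

For a set $J$ of columns and a given row, we can identify the dominated columns of $J$, with a dominator in $J$ for each, in time $O(|J|\log u)$. To do so, sort by $M^1$ and scan while keeping the least value of $M^2$.

Algorithm 3 handles by binary search the columns that are undominated at both ends of a range of rows. It passes the other columns to the halves in which they may still be needed. Domination is always taken within the current set $J$.

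---

**Algorithm 3** Searching two Monge matrices.

**Input:** a range of rows $[x^-,x^+]$ and a set $J$ of columns.

**Output:** an admissible entry in $[x^-,x^+]\times J$, if there is one.

1. If $x^+-x^-\le1$, test all entries and stop.
2. Let $F$ be the set of columns that are undominated in both rows $x^-$ and $x^+$. Sort $F$ by increasing $M^1(x^-,\cdot)$.
3. For each row $x$ of the range, use binary search to find the last $y\in F$ with $M^1(x,y)\le b_1$. If it exists and $M^2(x,y)\le b_2$, return $(x,y)$.
4. Let $\mu=\lfloor(x^-+x^+)/2\rfloor$. If $y\in J\setminus F$ is undominated in row $\mu$, put it in both $J^-$ and $J^+$. Otherwise take one dominator $y'$ in that row. Put $y$ in $J^+$ if $y'<y$, and in $J^-$ if $y'>y$.
5. Recurse on $([x^-,\mu],J^-)$ and on $([\mu,x^+],J^+)$.

---

▶ **Lemma 10.** *Given two integer Monge matrices with at most $u$ rows and columns, Algorithm 3 finds an admissible entry, if one exists, using $O(u\log^2(2u))$ operations and entry evaluations.*

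**Proof.** Take $y<y'$ in $F$ and consider the two differences $M^i(x,y')-M^i(x,y)$. They have opposite signs at $x^-$, and also at $x^+$. By (5), the one that is negative at $x^-$ is negative throughout the range. The other is then positive at $x^+$, and so it is positive throughout. Thus $M^1$ increases and $M^2$ decreases along the sorted list $F$ in every row of the range. Step 3 therefore succeeds whenever a column of $F$ has an admissible entry in the range.

Suppose that a row $x$ has an admissible entry in $J$. Then it has one in a column $y$ that is undominated in row $x$. If $y\in F$, Step 3 succeeds. If $y\notin F$ is undominated in row $\mu$, both recursive calls receive it. If its chosen dominator in row $\mu$ is smaller than $y$, then $y$ is dominated in every row up to $\mu$. Hence $x>\mu$, and the call containing row $x$ receives $y$. The case of a larger dominator is symmetric. Correctness follows by induction.

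For the running time, say that $y$ *survives* a call if $y\in J\setminus F$. Say that it is *anchored* in a call if it is undominated in row $x^-$ or in row $x^+$. A column that is undominated in a row remains so when $J$ shrinks.

We claim that an anchored column that survives a call survives in at most one child call, and is anchored there. By symmetry, suppose that it is undominated in row $x^-$. If it is also undominated in row $\mu$, it does not survive the first child and is anchored in the second. Otherwise its dominator in row $\mu$ is a larger column, since a smaller one would dominate it in row $x^-$ too. It then goes only to the first child, where it is anchored. This proves the claim.

A column follows a single path of calls until it is first sent to both children, and it is anchored in both of them. By the claim, it survives at most two calls at each depth, so it appears in at most four. The row ranges at each depth have total length $O(u)$. Each depth thus costs $O(u\log(2u))$, and there are $O(\log(2u))$ depths. ◀

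**Proof of Theorem 1.** Split each node of $G$ into a path with one node for each incident edge. Lengthen one path so that the total number of nodes is a power of two. Then $N<4m$ and $\Delta\le3$, so Proposition 3 takes time $\tilde O(m)$.

By (4) and Lemma 10, a layout of size $u$ can be searched in time $\tilde O(u)$. The sizes of the layouts sum to $\tilde O(m)$. This gives a threshold algorithm with running time $\tilde O(m)$, and the binary search described in Section 2 completes the proof. ◀

### 3.2 Multiple edge-budget constraints

With three or more criteria, undominated columns need not keep their relative order. We use instead the familiar fact that two columns of a Monge matrix cross at most once, like pseudo-lines [11].

▶ **Lemma 11.** *For constant $k$, given $k$ integer Monge matrices with at most $u$ rows and columns, we can find an admissible entry, if one exists, using $u^{3/2}\log^{O(1)}(2u)$ operations and entry evaluations.*

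**Proof.** Divide the columns into $O(\sqrt u)$ batches of at most $h=\lceil\sqrt u\rceil$ columns, and treat each batch separately. In a given row, the *$i$-rank* of a column is the number of columns in its batch with a smaller value of $M^i$.

By (5), each pair of columns exchanges order at most once in each matrix. Find the rows of these $O(kh^2)$ exchanges by binary search. Then sweep the rows in increasing order, maintaining the rank vectors and, for each $i$, an array of the columns indexed by $i$-rank. An exchange alters two ranks by one. After processing all exchanges at a row, we rewrite the array entries of the affected columns.

We also maintain the number of rank vectors in each product of $k$ dyadic intervals, storing the nonzero counts in a search tree. Changing a vector, or counting the vectors in a box, takes time $\log^{O(1)}(2u)$.

In the current row $x$, binary search in the $i$th array gives the number $t_i$ of columns $y$ of the batch with $M^i(x,y)\le b_i$. A column has an admissible entry in this row exactly when its $i$-rank is less than $t_i$ for every $i$. One box count decides whether such a column exists. If it does, we scan the batch to find it and stop.

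Up to logarithmic factors, a batch costs $h^2+u=O(u)$. Summing over the batches gives the bound. ◀

**Proof of Theorem 2.** Split one node so that the number of nodes is a power of two. Then $N<2n$ and $\Delta\le n$. Proposition 3 and the preprocessing for (4) take total time $\tilde O(n^2)$.

In a layout of size $u$, try all of the at most $u^{k-2}$ choices of $x_3,\dots,x_k$, and apply Lemma 11 to each. This takes time $\tilde O(u^{k-1/2})$. Every size is at most $N$ and the sizes sum to $\tilde O(N)$, so the searches take total time $\tilde O(n^{k-1/2})$. For $k\ge3$ this dominates the preprocessing. The binary search of Section 2 again completes the proof. ◀

## 4 Conclusion

For polynomially bounded integer costs, one edge budget increases the time needed to find a global minimum cut by at most a polylogarithmic factor. Since we solve the threshold version, the bounds of Theorems 1 and 2 also hold for minimizing $\max_i f^i(X)$, by binary search on a common threshold.

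Three questions remain open. Is there a near-linear algorithm for one budget whose number of arithmetic operations is independent of $W$? Our dependence on $W$ comes chiefly from the scales chosen in Algorithms 1 and 2. Can Lemma 4, the only randomized step, be made deterministic within the same time? Finally, can the exponent $k-1/2$ be lowered for $k\ge3$?
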